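\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\bs}{\boldsymbol}
\newcommand{\bA}{{\bs A}}
\newcommand{\bB}{{\bs B}}
\newcommand{\bG}{{\bs G}}
\newcommand{\bT}{{\bs T}}
\newcommand{\bU}{{\bs U}}
\newcommand{\bV}{{\bs V}}
\newcommand{\bW}{{\bs W}}
\newcommand{\bX}{{\bs X}}
\newcommand{\bY}{{\bs Y}}
\newcommand{\bZ}{{\bs Z}}
\newcommand{\bu}{{\bs u}}
\newcommand{\bv}{{\bs v}}
\newcommand{\bx}{{\bs x}}
\newcommand{\bb}{{\bs\beta}}
\newcommand{\bmu}{{\bs\mu}}
\newcommand{\bDel}{{\bs\Delta}}
\newcommand{\Info}{{\bs{\mathcal I}}}
\newcommand{\LT}{{\mathcal L}_\Theta}
\newcommand{\rd}{\,\mathrm{d}}
\DeclareMathOperator{\rank}{rank}
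\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Convergence Proof for Reduced Rank Vector Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reduced rank vector generalized linear models can be fitted by alternating gradient steps with singular value thresholding. \citet{She13} proved, for an arbitrary thresholding rule, that this iteration lowers the penalized objective by an explicit amount and that its limit points solve a thresholding equation. We give a short self-contained proof with the same constant and the same class of penalties. One scalar inequality is averaged over all pairs of singular values. This replaces von Neumann's trace inequality and the perturbation analysis or spectral convex analysis built on it. The same averaging handles the rank constrained problem.
\end{abstract}

\section{Background}

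When many responses are predicted from many variables, a low rank coefficient matrix is an economical way to reduce the dimension, since a matrix of rank $r$ uses only $r$ linear features. Under squared error loss this is reduced rank regression \citep{And51}, which is solved by a singular value decomposition (SVD). Binary and count responses call for vector generalized linear models (GLMs), and for iterative methods to solve
\begin{equation}\label{problem}
\min_{\bB}\ -\mbox{log-likelihood}(\bB)+\sum_i P(\sigma_i(\bB)).
\end{equation}
Here $\sigma_i(\bB)$ are the singular values of $\bB$. The penalty $P$ may be nonconvex and even discontinuous, as it is for the rank penalty.

\citet{She13} approached \eqref{problem} by iterative singular value thresholding. The main result of that paper, its Theorem 2.1, is a convergence guarantee for every thresholding rule. The obstacle in proving it is that successive iterates have different singular vectors, so a scalar inequality cannot be applied coordinate by coordinate. The usual remedy is to sort both lists of singular values and pair them off by the trace inequality of \citet{vN37}. The original proof does this to solve a matrix approximation problem, does it again to obtain a perturbation bound, and then applies both results to a surrogate function.

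Our proof needs no pairing. Thresholding supplies a scalar inequality that holds for \emph{every} pair of singular values, one from each matrix. We sum it with weights given by the squared inner products of the singular vectors, and Bessel's inequality gives the required matrix bound with the full constant. The passage from scalars to matrices is the single display \eqref{chain}.

Section \ref{sec:pen} states the matrix bound and the theorem, and compares the argument with earlier ones. Section \ref{sec:con} treats the rank constraint as a by-product, and Section \ref{sec:end} concludes. Appendices \ref{app:prop} and \ref{app:thm} contain the entire proof of the main theorem.

\section{Penalized Vector GLMs}\label{sec:pen}

We first consider one thresholding step and then the iteration. Write $\langle\bA,\bB\rangle=\mathrm{Tr}(\bA^T\bB)$, and let $\|\cdot\|_F$ and $\|\cdot\|_2$ be the Frobenius and spectral norms. An SVD of a $p\times m$ matrix always has $d=p\wedge m$ terms, some possibly zero. The regularization parameter $\lambda$ is fixed and omitted from the notation.

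\subsection{Singular-value penalized matrix approximation}

The definitions and assumptions are those of \citet{She13}.

\begin{definition}[Threshold function]
We call $\Theta:\mathbb R\to\mathbb R$ a threshold function if it is odd, nondecreasing and unbounded, and $0\le\Theta(s)\le s$ for $s\ge0$.
\end{definition}

The function $\Theta^{-1}(u)=\sup\{s:\Theta(s)\le u\}$ is finite and nondecreasing on $(0,\infty)$, and $\Theta^{-1}(u)\ge u$. Let $\LT\in[0,1]$ be a constant with
\begin{equation}\label{slope}
(\Theta^{-1})'(u)\ge 1-\LT\quad\mbox{for almost every }u>0 .
\end{equation}
A penalty $P$ is \emph{associated with} $\Theta$ if
\begin{equation}\label{pen}
P(\theta)-P(0)=\int_0^{|\theta|}\{\Theta^{-1}(u)-u\}\rd u+q(\theta)
\end{equation}
for some $q\ge0$ that vanishes on the range of $\Theta$. Additive constants play no role, so we take $P(0)=0$. Then $R(\bA)=\sum_{i=1}^d P(\sigma_i(\bA))$ is nonnegative. For instance, soft thresholding gives the nuclear norm penalty with $\LT=0$. Hard thresholding, with a suitable $q$, gives the rank penalty with $\LT=1$.

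\begin{definition}[Matrix threshold function]
For $\bZ\in\mathbb R^{p\times m}$ with SVD $\sum_i s_i\bu_i\bv_i^T$, set $\Theta^\sigma(\bZ)=\sum_i\Theta(s_i)\bu_i\bv_i^T$.
\end{definition}

The choice of SVD is immaterial, because $\Theta^\sigma(\bZ)=\bZ\,\varphi(\bZ^T\bZ)$ with $\varphi(s^2)=\Theta(s)/s$ for $s>0$ and $\varphi(0)=0$.

\begin{proposition}\label{prop}
Let $P$ be associated with $\Theta$, let $\bZ\in\mathbb R^{p\times m}$, and put $\bT=\Theta^\sigma(\bZ)$. Every $\bA\in\mathbb R^{p\times m}$ satisfies
\begin{equation}\label{key}
R(\bA)-R(\bT)\ \ge\ \langle\bZ-\bT,\bA-\bT\rangle-\frac{\LT}{2}\|\bA-\bT\|_F^2 .
\end{equation}
\end{proposition}

We prove this in Appendix \ref{app:prop}. In terms of the approximation criterion $Q(\bA)=\|\bZ-\bA\|_F^2/2+R(\bA)$, it reads $Q(\bA)-Q(\bT)\ge(1-\LT)\|\bA-\bT\|_F^2/2$. So the optimality of $\bT$ and the perturbation bound, proved in turn in Propositions 2.1 and 2.2 of \citet{She13}, are obtained together.

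\subsection{Singular-value penalized vector GLMs}

Let $\bY=[y_{ik}]\in\mathbb R^{n\times m}$ hold the responses, and let $\bX\in\mathbb R^{n\times(p+1)}$ be the model matrix, with rows $\bx_i^T$. Write $\bX=[\tilde\bx_0,\bX^\circ]$. The coefficient matrix $\bB=[\bb_1,\dots,\bb_m]\in\mathbb R^{(p+1)\times m}$ has an unpenalized first row $\tilde\bb_0^T$. We denote its other $p$ rows by $\bB^\circ$, and use the same notation for any matrix of this size.

For a natural exponential family with cumulant function $b$ and canonical link, the negative log-likelihood (up to a constant) and the objective are
\[
\ell(\bB)=\sum_{i,k}\{b(\bx_i^T\bb_k)-y_{ik}\bx_i^T\bb_k\},\qquad F(\bB)=\ell(\bB)+R(\bB^\circ).
\]
The mean matrix is $\bmu(\bB)=[b'(\bx_i^T\bb_k)]_{n\times m}$, and the information matrix of one response is $\Info(\bb)=\bX^T\diag\{b''(\bx_i^T\bb)\}\bX$. As usual, writing $\bmu(\bB)$ presupposes that all $\bx_i^T\bb_k$ lie in the interior of the natural parameter space, an interval on which $b$ is smooth. For Gaussian, Bernoulli and Poisson responses this interval is $\mathbb R$. The iteration is
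\begin{equation}\label{iter}
\begin{cases}
\bB^{\circ(j+1)}=\Theta^\sigma\bigl(\bB^{\circ(j)}+\bX^{\circ T}\{\bY-\bmu(\bB^{(j)})\}\bigr),\\[2pt]
\tilde\bb_0^{(j+1)}=\tilde\bb_0^{(j)}+\{\bY-\bmu(\bB^{(j)})\}^T\tilde\bx_0 .
\end{cases}
\end{equation}

\begin{theorem}[She, 2013, Theorem 2.1]\label{main}
Let $\Theta$ be any threshold function and $P$ any associated penalty. Generate $\bB^{(j)}$ by \eqref{iter} from an arbitrary $\bB^{(0)}$, and put
\begin{equation}\label{rho}
\rho=\max_{1\le k\le m}\ \sup_{j\ge1,\ 0<\tau<1}\bigl\|\Info\bigl((1-\tau)\bb_k^{(j)}+\tau\bb_k^{(j+1)}\bigr)\bigr\|_2 .
\end{equation}
If $\rho<2-\LT$, then the objective values decrease, with
\begin{equation}\label{descent}
F(\bB^{(j)})-F(\bB^{(j+1)})\ \ge\ \frac{2-\LT-\rho}{2}\,\|\bB^{(j)}-\bB^{(j+1)}\|_F^2,\qquad j\ge1 .
\end{equation}
Moreover, let $\bB^*$ be a limit point of the iterates, and suppose that $\Theta$ is continuous at the singular values of $\bZ^*=\bB^{*\circ}+\bX^{\circ T}\{\bY-\bmu(\bB^*)\}$. Then
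\begin{equation}\label{fixed}
\bB^{*\circ}=\Theta^\sigma(\bZ^*),\qquad \{\bY-\bmu(\bB^*)\}^T\tilde\bx_0=\bs 0 .
\end{equation}
\end{theorem}

Appendix \ref{app:thm} derives this from \eqref{key} and Taylor's formula.

\paragraph*{Remarks.}
(i) The original paper adopts the convention that $\Theta$ is continuous at every number to which it is applied. We do not need it: \eqref{key} and \eqref{descent} hold even when a singular value falls on a jump of $\Theta$.
(ii) Apart from the SVD and elementary analysis and linear algebra, the proof uses one textbook fact. A nondecreasing function $f$ is differentiable almost everywhere, and $f(v)-f(u)\ge\int_u^v f'$ for $u<v$ \citep[Chapter 5]{Roy88}. It enters only because \eqref{slope} is phrased through a derivative.

\paragraph*{Some related works}
The coordinatewise and groupwise versions of Theorem \ref{main} are due to \citet{She09,She12}. Our scalar Lemma \ref{scalar} is a form of Young's inequality, and it condenses what is needed from Lemmas 1 and 2 of \citet{She12}. Deducing descent from a bound such as \eqref{key} is standard for proximal gradient methods; see \citet{Bay16}, whose Lemma 3 is this bound for weakly convex penalties.

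The shortest route to \eqref{key} that we know of in the literature goes through convex analysis. After removing $q$, one shows that $R+\LT\|\cdot\|_F^2/2$ is convex by the theory of unitarily invariant functions \citep{Lew95}. One then finds a subgradient at $\bT$, either from Lewis's subdifferential formula or by identifying $\Theta^\sigma$ as a proximal map \citep{She13,Lu15}. \citet{YWY26} and \citet{Wan26} recently combined spectral convexity and the proximal formula in this way, for particular penalty families with $\LT<1$. This route still needs the scalar analysis, and the matrix results it quotes rest on von Neumann's inequality $\langle\bW,\bA\rangle\le\sum_i\sigma_i(\bW)\sigma_i(\bA)$ for sorted singular values.

Lemma \ref{average} replaces all of these matrix results, and it takes less work than von Neumann's inequality alone. The elementary proof of that inequality \citep{Mir75} starts with the first step of \eqref{chain}, and must then show that the sorted matching is optimal among all doubly stochastic weights. In our setting the scalar lemma already bounds each product by a term depending only on its row plus a term depending only on its column. Only the row and column sums of the weights then matter, as in weak duality for the assignment problem. There is no rearrangement step and no padding to square matrices. Since Lemma \ref{average} assumes no convexity, neither $q$ nor the case $\LT=1$ needs separate treatment.

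The averaging device itself is classical. It is the usual proof of Klein's trace inequality for Hermitian matrices \citep[see][]{Car10}. Related arguments for singular values are used by \citet{Bau11} for H\"older's inequality and by \citet{ACP16} for Lipschitz estimates. The conclusion of Lemma \ref{average} is also known: it is a tracial Young inequality, and follows from von Neumann's inequality. Our contribution is the direct proof of Theorem \ref{main} that results from applying the device to $P(a)+\LT a^2/2$.

\section{Rank Constrained Vector GLMs}\label{sec:con}

The averaging lemma also yields the companion theorem of \citet{She13}. For $\eta\ge0$ and an integer $r\ge1$, consider minimizing $F_\eta(\bB)=\ell(\bB)+\eta\|\bB^\circ\|_F^2/2$ subject to $\rank(\bB^\circ)\le r$. Quantile thresholding $\Theta^{\#\sigma}$ divides the $r\wedge d$ largest singular values by $1+\eta$ and sets the others to zero, breaking ties arbitrarily.

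\begin{theorem}[She, 2013, Theorem 3.1]\label{con}
Run \eqref{iter} with $\Theta^{\#\sigma}$ in place of $\Theta^\sigma$, and suppose that $\rho$ in \eqref{rho} is at most $1$. For every $j\ge1$ we have $\rank(\bB^{\circ(j)})\le r$ and
\[
F_\eta(\bB^{(j)})-F_\eta(\bB^{(j+1)})\ \ge\ \frac{1-\rho}{2}\,\|\bB^{(j)}-\bB^{(j+1)}\|_F^2 .
\]
\end{theorem}

The deduction is in Appendix \ref{app:con}.

\section{Conclusion}\label{sec:end}

The convergence theorem for singular-value penalized vector GLMs follows from a scalar inequality, a weighted sum, Taylor's formula and a subsequence argument. The weighted sum loses nothing in the constant $2-\LT-\rho$, and it treats convex, nonconvex and discontinuous penalties alike.

\appendix

\section{Proof of Proposition \ref{prop}}\label{app:prop}

The first lemma is the scalar case, and the second carries it to matrices.

\begin{lemma}\label{scalar}
Let $h(a)=P(a)+\LT a^2/2$. For $s\ge0$, put $t=\Theta(s)$ and $w=s-(1-\LT)t$. Then $w\ge0$, and $t$ maximizes $wa-h(a)$ over $a\ge0$.
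\end{lemma}

\begin{proof}
We have $w\ge s-t\ge0$. By \eqref{pen}, $h(a)=\int_0^a g(u)\rd u+q(a)$ with $g(u)=\Theta^{-1}(u)-(1-\LT)u$. This $g$ is nondecreasing, since \eqref{slope} gives
\[
\Theta^{-1}(v)-\Theta^{-1}(u)\ge\int_u^v(\Theta^{-1})'\ge(1-\LT)(v-u),\qquad 0<u<v .
\]
As $\Theta$ is nondecreasing and $\Theta(s)=t$, we have $\Theta^{-1}(v)\le s$ for $0<v<t$ and $\Theta^{-1}(v)\ge s$ for $v>t$. Letting $v$ tend to $t$ from each side shows that $g\le g(t-)\le w$ on $(0,t)$ and $g\ge g(t+)\ge w$ on $(t,\infty)$; the first statement is vacuous if $t=0$. Since $q(t)=0$, every $a\ge0$ satisfies
\[
h(a)-h(t)-w(a-t)=\int_t^a\{g(u)-w\}\rd u+q(a)\ge0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{average}
Let $h:[0,\infty)\to[0,\infty)$ be any function with $h(0)=0$, and put $H(\bA)=\sum_{k=1}^d h(\sigma_k(\bA))$. Let $\bW=\sum_{i=1}^d w_i\bu_i\bv_i^T$ and $\bT=\sum_{i=1}^d t_i\bu_i\bv_i^T$, where $\{\bu_i\}\subset\mathbb R^p$ and $\{\bv_i\}\subset\mathbb R^m$ are orthonormal, $w_i\ge0$, and $t_i$ maximizes $w_ia-h(a)$ over $a\ge0$. Then
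\[
H(\bA)-H(\bT)\ge\langle\bW,\bA-\bT\rangle\qquad\mbox{for all }\bA\in\mathbb R^{p\times m}.
\]
\end{lemma}

\begin{proof}
Put $\gamma_i=w_it_i-h(t_i)$. Then $w_ia\le\gamma_i+h(a)$ for all $a\ge0$, and $a=0$ gives $\gamma_i\ge0$. Take an SVD $\bA=\sum_k a_k\tilde\bu_k\tilde\bv_k^T$ and set
\[
\pi_{ik}=\tfrac12\{(\bu_i^T\tilde\bu_k)^2+(\bv_i^T\tilde\bv_k)^2\}\ \ge\ (\bu_i^T\tilde\bu_k)(\bv_i^T\tilde\bv_k)=\langle\bu_i\bv_i^T,\tilde\bu_k\tilde\bv_k^T\rangle .
\]
These weights are nonnegative, and by Bessel's inequality each row and each column sums to at most $1$. Hence
\begin{equation}\label{chain}
\langle\bW,\bA\rangle\le\sum_{i,k}\pi_{ik}w_ia_k\le\sum_{i,k}\pi_{ik}\{\gamma_i+h(a_k)\}\le\sum_i\gamma_i+H(\bA).
\end{equation}
Finally, $\sum_i\gamma_i=\langle\bW,\bT\rangle-H(\bT)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Take an SVD $\bZ=\sum_i s_i\bu_i\bv_i^T$ and apply Lemma \ref{scalar} to each $s_i$. Lemma \ref{average} then applies with $\bT=\Theta^\sigma(\bZ)$, $\bW=\bZ-\bT+\LT\bT$ and $H=R+\LT\|\cdot\|_F^2/2$. It gives
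\[
R(\bA)-R(\bT)\ge\langle\bZ-\bT,\bA-\bT\rangle-\frac{\LT}{2}\bigl\{\|\bA\|_F^2-\|\bT\|_F^2-2\langle\bT,\bA-\bT\rangle\bigr\},
\]
and the expression in braces equals $\|\bA-\bT\|_F^2$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{app:thm}

\noindent\textit{Descent.}
Fix $j\ge1$, and write $\bB=\bB^{(j)}$, $\bDel=\bB^{(j+1)}-\bB$ and $\bG=\bX^T\{\bY-\bmu(\bB)\}=-\nabla\ell(\bB)$. The Hessian of $\ell$ is block diagonal with blocks $\Info(\bb_k)$, so its norm is at most $\rho$ at $\bB+\tau\bDel$ for $0<\tau<1$. Taylor's formula gives
\[
\ell(\bB)-\ell(\bB+\bDel)\ \ge\ \langle\bG,\bDel\rangle-\frac\rho2\|\bDel\|_F^2 .
\]
By \eqref{iter}, $\bB^\circ+\bDel^\circ=\Theta^\sigma(\bB^\circ+\bG^\circ)$, and the first row of $\bDel-\bG$ is zero. Thus \eqref{key}, with $\bZ=\bB^\circ+\bG^\circ$ and $\bA=\bB^\circ$, gives
\[
R(\bB^\circ)-R(\bB^\circ+\bDel^\circ)\ \ge\ \langle\bDel-\bG,\bDel\rangle-\frac{\LT}{2}\|\bDel^\circ\|_F^2 .
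\]
Adding the two inequalities and using $\|\bDel^\circ\|_F\le\|\bDel\|_F$ proves \eqref{descent}.

\medskip
\noindent\textit{Limit points.}
Suppose $\bB^{(j_l)}\to\bB^*$. Since $F(\bB^{(j_l)})\ge\ell(\bB^{(j_l)})\to\ell(\bB^*)$, the nonincreasing sequence $F(\bB^{(j)})$, $j\ge1$, has a finite limit. By \eqref{descent}, $\bB^{(j+1)}-\bB^{(j)}\to\bs0$, so $\bB^{(j_l+1)}\to\bB^*$ as well. The second line of \eqref{iter} now gives the second equation of \eqref{fixed}.

Let $\bU_l\diag(\bs s_l)\bV_l^T$ be an SVD of the matrix thresholded at step $j_l$. These matrices tend to $\bZ^*$. The three factors are bounded, so along a further subsequence they converge, and their limits form an SVD $\bZ^*=\bU\diag(\bs s)\bV^T$. Since $\Theta$ is continuous at the entries of $\bs s$,
\[
\bB^{*\circ}=\lim_l\bB^{\circ(j_l+1)}=\lim_l\bU_l\diag\{\Theta(\bs s_l)\}\bV_l^T=\bU\diag\{\Theta(\bs s)\}\bV^T=\Theta^\sigma(\bZ^*),
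\]
where $\Theta$ acts entrywise. \qed

\section{Proof of Theorem \ref{con}}\label{app:con}

The rank bound holds by construction, and we may assume $r\le d$. Given $\bZ$ with singular values $s_1\ge\dots\ge s_d$, put
\[
h(a)=\frac{1+\eta}{2}a^2+\kappa1_{a>0},\qquad\kappa=\frac{s_r^2}{2(1+\eta)} .
\]
The supremum of $s_ia-h(a)$ over $a>0$ is $(s_i^2-s_r^2)/\{2(1+\eta)\}$, and the value at $a=0$ is $0$. So $s_i/(1+\eta)$ is a maximizer for $i\le r$, and $0$ is a maximizer for $i>r$. Apply Lemma \ref{average} with $\bW=\bZ$ and $\bT=\Theta^{\#\sigma}(\bZ)$. If $\rank(\bA)\le r$, then $\kappa\rank(\bA)\le\kappa\rank(\bT)$, because $\kappa=0$ or $\rank(\bT)=r$. Hence
\[
\frac{1+\eta}{2}\bigl(\|\bA\|_F^2-\|\bT\|_F^2\bigr)\ge\langle\bZ,\bA-\bT\rangle .
\]
This is \eqref{key} with $R=\eta\|\cdot\|_F^2/2$ and $1$ in place of $\LT$. It is available for $\bA=\bB^{\circ(j)}$ when $j\ge1$, so the descent argument of Appendix \ref{app:thm} applies unchanged. \qed

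\end{document}
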